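# Lower Bounding Variance Updates for Linearized Adam via Blind Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

0/1 Adam freezes the variance state of Adam, so that its steps are linear in the gradients between $m$ variance updates. Its convergence guarantee treats the dimension $d$ as a constant and so does not show whether Adam's adaptivity survives. In this paper, we determine how many updates such a method needs in order to reach $\|\nabla f\|_1\le\varepsilon$ with a dimension-free number of gradients. For non-convex objectives with initial gap $\Delta_0$ and coordinate-wise smoothness constants summing to $L$, the answer is $\Theta(L\Delta_0/\varepsilon^2)$. Below a constant fraction of this number, every method that is linear between updates needs $\Omega((d/(m+1)^5)^{1/7})$ queries. This holds for randomized methods with exact values and gradients, arbitrary full-matrix preconditioners and adaptive update times. For deterministic gradient-only methods and $d\gtrsim(m+1)^4$, the bound becomes linear in $d$. Without noise, plain gradient descent then matches it up to a factor $O((m+1)^4)$. The results apply to 0/1 Adam with lossless communication, and with any compressor if synchronization rounds are also counted as updates.

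## 1 Introduction

The variance state of Adam [1] is an obstacle to communication-efficient training, since it makes each step a non-linear function of the gradients. 1-bit Adam [2] avoids the obstacle by freezing this state once. 0/1 Adam, due to Lu et al. [3], updates it only on a set $\mathcal T_v$ of $m$ steps. Their analysis gives the rate $O(\sigma/\sqrt{nT})$ for $n$ workers and $T$ steps, and their experiments use a schedule with $m=O(\log T)$.

That guarantee does not explain why the variance should be updated at all. The bound increases with $m$, and it hides the dimension, which is where adaptive methods provably differ from SGD. Under coordinate-wise smoothness, sign descent, AdaGrad and momentum-free Adam make $\|\nabla f\|_1$ small at a cost that is dimension-free up to logarithms [4, 5, 6]. Constant-step SGD loses a factor $d$ [5, 7]. The natural improvement of [3] would therefore be a dimension-free guarantee with few variance updates. It looks plausible, because every objective in this class has one fixed diagonal preconditioner that gives the dimension-free rate with exact gradients.

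In this paper, we show that this improvement is impossible for any method that is linear between updates. We call such an update a *refresh*, and write $N=L\Delta_0/\varepsilon^2$. Our contributions are the following:

- We prove that if $m+1\le cN$, any randomized method with $m$ refreshes needs $\Omega((d/(m+1)^5)^{1/7})$ queries, even with exact values and gradients (Theorem 1). Sign descent is dimension-free with $O(N)$ refreshes, so the threshold is sharp up to a constant.
- For deterministic gradient-only methods below the threshold, and $d\ge C(m+1)^4$, we raise the bound to $\Omega\big(d(N+\sigma^2/\varepsilon^2)/(m+1)^4\big)$ (Theorem 2).
- We deduce that, for fixed $L,\Delta_0,\sigma>0$ and $n\le T$, a dimension-free $\ell_1$ rate with linear speedup takes $\Theta(\sqrt{nT})$ refreshes (Corollary 1).

## 2 Related Work

**Adaptive methods versus linear methods.** Our assumptions follow Bernstein et al. [4]. The closest lower bounds are those of Jiang, Maladkar and Mokhtari [5] and of Tao, Yu and Zhang [7]. Both concern SGD with a constant step size and no preconditioner. The case $m=0$ of Theorem 2 extends their worst-case noiseless term, though not their noise term. Cheng, Levy and Duchi [8] show that one fixed linear preconditioner can have suboptimal regret on domains that are not quadratically convex. In our setting a good fixed preconditioner exists, and the method may change its choice repeatedly after seeing gradients.

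**Stale preconditioners.** Upper bounds are known for skipped preconditioner updates in AdaGrad [9], for stale Shampoo statistics [10] and for lazy Hessians [11]. Wu et al. [12] prove trade-offs between gradient and Hessian queries, where the scarce operation supplies information. A refresh supplies no information and only enlarges the set of directions in which the method can move. We know of no earlier lower bound on the number of refreshes needed for dimension-free stationarity.

**Lower bound techniques.** Our outer chain and soft projection are adapted from Carmon et al. [13], and our inner chain of differences from Nesterov [14]. We hide a bias either in rare noise, as in Arjevani et al. [15], or in a one-dimensional resisting function, as in Chewi, Bubeck and Salim [16]. Lemma 2 is a matrix analogue of Forster's transform [17] and of the row reweighting of Cohen et al. [18]. The new ingredients are the two constructions of blind directions (Lemmas 1 and 3) and the objectives built on them.

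## 3 A Closer Look at Variance Freezing

**Problem formulation.** We minimize $f:\mathbb R^d\to\mathbb R$. A method queries points $x_0,\dots,x_{T-1}$ and receives possibly stochastic gradients $g_0,\dots,g_{T-1}$. It *succeeds* if some query satisfies $\|\nabla f(x_t)\|_1\le\varepsilon$. Unmarked norms are Euclidean norms or operator norms.

**The linearity in 0/1 Adam.** While the variance $v$ is frozen, each step applies the fixed matrix $\operatorname{diag}(v+\epsilon_0)^{-1/2}$ to a combination of gradients, where $\epsilon_0$ is Adam's numerical constant. We keep only this feature.

**Definition 1.** An *$m$-refresh method* holds a matrix $P\in\mathbb R^{d\times d}$, initially of its choice, and a set of vectors $Z$, initially empty. A *refresh* replaces $P$ by any matrix and adds any one vector to $Z$. The method may refresh at any time, at most $m$ times in total. With the current $P$ and $Z$, each query must satisfy
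$$x_t\in\operatorname{span}\big(Z\cup\{x_j,\;Pg_j:\ j<t\}\big).$$
Refresh times, matrices, vectors and coefficients may be arbitrary measurable functions of the history and, for a randomized method, of a random seed.

The definition allows momentum, local steps, line searches and unlimited memory. The matrix need not be diagonal, symmetric or well conditioned, and the queries need not be bounded.

**The role of compression.** With lossless communication, which the convergence theorem of [3] permits, 0/1 Adam is a $|\mathcal T_v|$-refresh method. With an arbitrary compressor it is a $(|\mathcal T_v|+|\mathcal T_u|)$-refresh method, where $\mathcal T_u$ is the set of synchronization steps. Appendix A verifies both statements. We count lossy rounds because a compressor can itself be non-linear.

## 4 Blind Directions

**One fixed matrix.** Let $a$ have entries $1/\sqrt{d-1}$, except for a zero first entry. Put $w=a+e_1$ and $u=a-e_1$. Suppose that progress is measured by $\langle w,x\rangle$ while the observed gradient is $u$. A sign step works well, since $\langle w,\operatorname{sign}(u)\rangle=\sqrt{d-1}-1$. A linear step achieves nothing, since $\langle w,u\rangle=0$. We call $w$ a *blind direction*. Lemma 1 shows that every matrix has one, even after a low-dimensional subspace is excluded.

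**An unknown matrix.** Against a randomized method, the objective must be fixed before $P$ is known. We replace $e_1$ by sparse random vectors with the same covariance as a dense random vector $a$. No fixed linear map separates these two kinds of vectors. Lemma 3 proves this simultaneously for all maps in a low-dimensional space, with no condition on their scale.

**One link per refresh.** We place $m+1$ blind directions in a chain. A refresh may let the method cross the current link. The next link is revealed only after the new matrix has been chosen, so it is blind again. Each link uses $O(\varepsilon^2/L)$ of the gap, which leaves room for $\Omega(N)$ links.

## 5 Complexity Analysis

**Assumption 1 (Coordinate-wise smoothness).** The function $f$ is differentiable, and there is a diagonal $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le L$ such that, for all $x,y$,
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac12(y-x)^\top\Lambda(y-x).$$

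**Assumption 2 (Coordinate-wise variance).** Each query returns an unbiased gradient, drawn with fresh randomness. Its $j$-th coordinate has variance at most $\sigma_j^2$, and $\sum_j\sigma_j\le\sigma$.

**Assumption 3 (Bounded gap).** $f(0)-\inf f\le\Delta_0$.

**Remarks on the assumptions.** The method knows $d,L,\Delta_0,\sigma,\varepsilon$, but not $\Lambda$. Assumptions 1 and 2 imply the smoothness and variance assumptions of [3] with the same $L$ and $\sigma$. Exact gradients satisfy Assumption 2 for every $\sigma$. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $m+1\le cN$ and $d\ge C(m+1)^5T^7$. Consider any randomized $m$-refresh method that makes $T$ queries and receives exact values and gradients. There is an $f$ satisfying Assumptions 1 and 3, with $\sup_x\|\nabla f(x)\|_\infty\le\varepsilon$, on which the method fails with probability at least $3/4$.*

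The hard objective thus also meets the bounded-gradient assumption of [3]. It has $\Lambda\succ0$, and the iteration $x\leftarrow x-\Lambda^{-1}\nabla f(x)$ solves it in $\lceil2N\rceil$ queries, because $\|g\|_1^2\le L\,g^\top\Lambda^{-1}g$. An ideal frozen variance exists, but the method cannot find it in time.

0/1 Adam uses no function values, and with a deterministic compressor it uses no randomness of its own. For such methods the loss is much larger.

**Theorem 2.** *Let $m+1\le cN$, $d\ge C(m+1)^4$ and*
$$T\le\frac{c\,d}{(m+1)^4}\cdot\frac{L\Delta_0+\sigma^2}{\varepsilon^2}.$$
*For any deterministic $m$-refresh method that makes $T$ queries and receives only gradients, there is an instance satisfying Assumptions 1 to 3 on which it fails with probability at least $3/4$.*

The upper bounds for comparison are standard. The first is due to Bernstein et al. [4].

**Proposition 1.** *Under Assumptions 1 to 3, minibatch sign descent succeeds with probability at least $1/2$ using at most $32N$ refreshes and $O((1+N)(1+\sigma^2/\varepsilon^2))$ queries. If $\sigma=0$, gradient descent succeeds with no refresh and $\lceil2dN\rceil$ queries.*

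For deterministic gradient-only methods without noise, the picture in high dimension is therefore abrupt. With $32N$ refreshes, the factor $d$ disappears. With $m+1\le cN$, the gain over gradient descent is at most $O((m+1)^4)$, however large $d$ is.

**Corollary 1.** *Suppose that an $m$-refresh method with $n$ workers and $T$ steps guarantees, in every dimension and on every instance satisfying Assumptions 1 to 3, that with probability at least $1/2$ some query $x$ has*
$$\|\nabla f(x)\|_1^2\le A\left(\sigma\sqrt{\frac{L\Delta_0}{nT}}+\frac{L\Delta_0}{T}\right),$$
*where $m$ and $A$ do not depend on $d$. Then*
$$m+1\ge\frac cA\,m_\star,\qquad m_\star=\min\left\{T,\ \frac{\sqrt{L\Delta_0nT}}{\sigma}\right\}.$$
*Conversely, the guarantee is attained with $A=O(1)$ and at most $m_\star$ refreshes.*

In particular, the rate of [3] has no dimension-free $\ell_1$ version with $O(\log T)$ variance updates. For $\sigma=0$, such a version needs a refresh at a constant fraction of all steps.

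## 6 Conclusion

Under coordinate-wise smoothness, $\Theta(L\Delta_0/\varepsilon^2)$ refreshes are necessary and sufficient for dimension-free $\ell_1$ stationarity. Linear steps between refreshes reduce this number by at most a constant factor. We do not claim that the exponent $1/7$ or the powers of $m$ are optimal. Since lossy rounds count as refreshes, our results also leave open whether frequent 1-bit rounds can supply the missing non-linearity.

## References

[1] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR 2015.

[2] H. Tang et al. 1-bit Adam: Communication efficient large-scale training with Adam's convergence speed. ICML 2021.

[3] Y. Lu, C. Li, M. Zhang, C. De Sa, Y. He. Maximizing communication efficiency for large-scale training via 0/1 Adam. arXiv:2202.06009.

[4] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML 2018.

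[5] R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD. arXiv:2406.04592.

[6] S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198.

[7] H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD. arXiv:2605.06615.

[8] C. Cheng, D. Levy, J. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.

[9] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. arXiv:2302.03764.

[10] K. Nam, S. Ahn. FOAM: Frequency and operator error-based adaptive damping method for reducing staleness-oriented error for Shampoo. arXiv:2606.02365.

[11] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML 2023.

[12] W. Wu et al. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208.

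[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[14] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

[15] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[16] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT 2023.

[17] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.

[18] M. Cohen et al. Uniform sampling for matrix approximation. ITCS 2015.

## Appendix A. 0/1 Adam as a Refresh Method

Start Algorithm 1 of [3] at $0$, list the workers' queries in order of time, and let $P_t=\operatorname{diag}(v_t+\epsilon_0)^{-1/2}$. Each new model is an earlier model minus $P_t$ times either a multiple of a momentum or the broadcast buffer $\bar u$.

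With lossless communication, all momenta and buffers are linear combinations of past gradients, by induction. One refresh per variance update therefore suffices.

With an arbitrary compressor, they are linear combinations of past gradients and the latest $\bar u$. It suffices to keep $P_t\bar u$ in $Z$. The pair $(P_t,\bar u)$ changes only at a variance update or a synchronization, and we spend one refresh on each.

## Appendix B. Theoretical Analysis

Put $K=m+1$. *Phase* $i\in\{1,\dots,K\}$ is the period in which exactly $i-1$ refreshes have been made. A phase may contain no queries. We write $\Pi_V$ for the orthogonal projection onto $V$. The constant $C$ may change from line to line.

**Normalization.** It suffices to construct instances such that, for an absolute constant $C_1$,
$$\operatorname{tr}\Lambda\le C_1d,\qquad f(0)-\inf f\le\frac N{400C_1},\qquad\sum_j\sigma_j\le\frac{\sigma\sqrt d}{20\varepsilon},\tag{1}$$
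and such that all queries have $\|\nabla f\|_1>\sqrt d/20$ with probability at least $3/4$. Indeed, replace $f$ by $\mu f(\cdot/\lambda)$, where $\mu=400C_1\varepsilon^2/L$ and $\mu/\lambda=20\varepsilon/\sqrt d$. Then (1) becomes Assumptions 1 to 3, and the gradient threshold becomes $\varepsilon$. Definition 1 is invariant under this change of units.

**Cutoff functions.** Fix a smooth non-decreasing $\Psi$ with $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$ and $\Psi'\le2$. For $\delta>0$, let
$$\phi_\delta(z)=\int_0^z\big(1-\Psi(|\tau|/\delta)\big)\,d\tau.$$
Then $\phi_\delta(z)=z$ for $|z|\le\delta$, and $\phi_\delta'(z)=0$ for $|z|\ge2\delta$. Moreover $|\phi_\delta|\le2\delta$, $0\le\phi'_\delta\le1$ and $|\phi''_\delta|\le2/\delta$.

**Two inequalities.** By Cauchy–Schwarz, every vector $b$ satisfies
$$bb^\top\preceq\|b\|_1\operatorname{diag}(|b|),\tag{2}$$
and the right side has trace $\|b\|_1^2$. If $b$ has independent symmetric entries with fourth moments at most $\mu_4$, then expanding the square gives, for every square matrix $A$,
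$$\operatorname{Var}(b^\top Ab)\le2\mu_4\|A\|_F^2.\tag{3}$$

### B.1 The deterministic case: proof of Theorem 2

We first show that a small constant bias in the gradient stalls the method. We then hide the bias.

**The chain.** Given vectors $w_i,h_i$ for $1\le i\le K$, put
$$u_i=w_i+h_i,\qquad h=\sum_ih_i,\qquad y_i=\langle w_i,x\rangle,\qquad z_i=\langle u_i,x\rangle,$$
with $y_0=2$ and $z_{K+1}=0$. Define
$$B(x)=\sum_{i=1}^K\big[\phi_2(y_i)-\phi_1'(y_{i-1})\,\phi_{1/8}(z_i)\big].$$
Then $|B|\le5K$, and $\nabla B+h=\sum_i(\alpha_iu_i+\beta_iw_i)$, where
$$\alpha_i=1-\phi_1'(y_{i-1})\phi'_{1/8}(z_i),\qquad\beta_i=\phi_2'(y_i)-1-\phi_1''(y_i)\phi_{1/8}(z_{i+1}).$$
Suppose that a point satisfies
$$y_l=0\ \text{ for }l\ge i,\qquad z_l=0\ \text{ for }l>i.\tag{4}$$
Then $\alpha_l=0$ for $l>i$ and $\beta_l=0$ for $l\ge i$. Hence
$$\nabla B(x)+h=\sum_{l\le i}\alpha_lu_l+\sum_{l<i}\beta_lw_l.\tag{5}$$
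The right side depends only on the first $i$ pairs of vectors.

**Choosing the vectors.** We simulate the method. When phase $i$ starts with matrix $P_i$, let $V_i$ be the span of the current set $Z$ and the vectors
$$\xi_l,\ w_l,\ h_l,\ P_kw_l,\ P_kh_l\qquad(l<i,\ k\le i).$$
Its dimension is at most $r=6K^2$. Apply Lemma 1 to $P_i$ and $V_i$ to obtain $\xi_i,w_i,h_i$. Answer every query of phase $i$ by the right side of (5). For phases that are never reached, choose the vectors in the same way with $P_i=0$.

By induction, the queries of phase $i$ lie in $V_i+\mathbb RP_iu_i$. This space is orthogonal to $w_i$ by Lemma 1, and it is contained in $V_l$ for every $l>i$. Thus (4) holds at every query, and every answer equals $\nabla B+h$ for the final $B$ and $h$.

**Smoothness.** The spaces $\operatorname{span}(w_i,h_i)$ are mutually orthogonal, and $\|w_i\|,\|u_i\|\le42$. So the map $x\mapsto(y_i,z_i)_{i\le K}$ has norm at most $C$. As a function of these variables, $B$ has a banded Hessian with bounded entries. Therefore $\|\nabla^2B\|\le C$.

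**Large gradients.** Lemma 1 gives
$$\|h\|_1\le\sum_i\|h_i\|_1\le H:=40\sqrt6\,K^2.$$
At a query, let $l\ge1$ be the first index with $|y_l|<2$, which exists by (4). Then $\alpha_l=1$ and $\beta_l\ge-1/2$. All the coefficients $\alpha_i,\beta_i$ are bounded by $3/2$ in absolute value.

We have $\langle\xi_l,w_l\rangle\ge\sqrt d/4$. For $i>l$ we have $\langle\xi_l,w_i\rangle=0$, and for $i<l$ we have $|\langle\xi_l,w_i\rangle|\le2\|\Pi_{V_l}\xi_l\|\le CK$. Testing against the sign vector $\xi_l$ gives
$$\min\{\|\nabla B+h\|_1,\ \|\nabla B\|_1\}\ge\frac{\sqrt d}8-CK^2>\frac{\sqrt d}{20}.\tag{6}$$

**Hiding the bias when $L\Delta_0\ge\sigma^2$.** Here $T\le2cdN/K^4$. Let $\theta=H^2/d$, and let $\mathcal S=\{\langle h,x_t\rangle:t<T\}$ come from the simulated queries. Define
$$\chi(z)=\int_0^z\max\{0,\ 1-\operatorname{dist}(\tau,\mathcal S)/\theta\}\,d\tau,\qquad f(x)=B(x)+\chi(\langle h,x\rangle).$$
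At each simulated query, $\nabla f=\nabla B+h$. The run on $f$ with exact gradients is therefore the simulated run.

The derivative $\chi'$ is $1/\theta$-Lipschitz. By (2), the added term contributes at most $H^2/\theta=d$ to $\operatorname{tr}\Lambda$. Its oscillation is at most $T\theta$, so the gap is at most $10K+T\theta\le CcN$. For small $c$, this gives (1), and (6) shows that the method fails.

**Hiding the bias when $L\Delta_0<\sigma^2$.** Here $T\le2cd\sigma^2/(K^4\varepsilon^2)$. Take $f=B$ and return
$$g=\nabla B(x)+(1-\zeta/p)\,h,\qquad\zeta\sim\operatorname{Bernoulli}(p),\quad p=\frac1{4T}.$$
This oracle is unbiased, and $\sum_j\sigma_j\le2\sqrt T\,H$. So (1) holds for small $c$. With probability at least $3/4$, all $T$ draws of $\zeta$ are zero. The run is then the simulated run, and (6) applies. ∎

### B.2 Proof of Theorem 1

Set
$$R=C_2K,\qquad s=C_3K^4T^4,\qquad\delta=\frac1{8T}.$$
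We choose $C_2\ge1$ large, then $C_3$ large, and then the constant in $d\ge CK^5T^7$ large. In particular $d\ge KT^3s$. The generic constants $C$ in the estimates below do not depend on these three choices.

**The random objective.** For $1\le i\le K$, *link* $i$ consists of vectors $a_i,b_{i,1},\dots,b_{i,T}\in\mathbb R^d$. All their entries are independent. Those of $a_i$ are uniform on $\pm d^{-1/2}$. Those of $b_{i,k}$ equal $\pm s^{-1/2}$ with probability $s/(2d)$ each, and are zero otherwise. Every entry has variance $1/d$ and fourth moment at most $1/(ds)$.

With $b_{i,T+1}=0$, define
$$u_{i,0}=a_i-\sqrt T\,b_{i,1},\qquad u_{i,k}=\frac{T+k}{\sqrt T}(b_{i,k}-b_{i,k+1})\quad(1\le k\le T),$$
$$w_i=\sum_{k=0}^Tu_{i,k}=a_i+\frac1{\sqrt T}\sum_{k=1}^Tb_{i,k}.$$
For $k<T$, the coefficient vectors of $u_{i,k}$ and $w_i$ with respect to $(a_i,b_{i,1},\dots,b_{i,T})$ are orthogonal. For $v\in\mathbb R^d$, let
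$$y_i(v)=\langle w_i,v\rangle-\sum_{k=1}^T\phi_\delta(\langle u_{i,k},v\rangle).$$
Both $|\phi_\delta(z)|$ and $|z\phi_\delta'(z)|$ are at most $2\delta$, so
$$|y_i(v)-\langle w_i,v\rangle|\le\tfrac14,\qquad|\langle\nabla y_i(v),v\rangle-y_i(v)|\le\tfrac12.\tag{7}$$
Furthermore,
$$\nabla y_i=a_i+\sum_k\gamma_{i,k}b_{i,k}\quad\text{with }|\gamma_{i,k}|\le C\sqrt T.\tag{8}$$

With $\Phi=4+\phi_2\in[0,8]$ and $y_0=2$, define
$$F(y)=\sum_{i=1}^K\big[8+\Psi(y_{i-1})\Phi(y_i)-\Psi(-y_{i-1})\Phi(-y_i)\big].$$
Every term of every partial derivative of $F$ is non-negative. Direct differentiation gives the following facts:

- $0\le F\le16K$, $\ 0\le\partial_iF\le C$ and $\|\nabla^2F\|\le C$.
- If $|y_i|>4$, then $\partial_iF$ and the $i$-th row of $\nabla^2F$ vanish.
- If $l\ge1$ is the first index with $|y_l|<2$, then $\partial_lF\ge1$.

Finally, let $G(v)=F(y(v))$ and define
$$f(x)=\rho\,G(v),\qquad\rho=\sqrt{1+\|x\|^2/R^2},\qquad v=x/\rho.$$
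Then $\|v\|\le R$, $f\ge0$ and $f(0)\le16K$. The gap condition in (1) follows for small $c$.

Put $\kappa=G(v)-\langle\nabla G(v),v\rangle$ and $J=I-vv^\top/R^2$. Differentiation gives
$$\nabla f(x)=\nabla G(v)+\frac{\kappa v}{R^2},\qquad\nabla^2f(x)=\frac1\rho\Big(J\nabla^2G(v)J+\frac{\kappa J}{R^2}\Big).\tag{9}$$
By (7) and the first two facts about $F$, we have $|\kappa|\le CK$. By (8) and $s\ge T^3$, we have $\|\nabla f\|_\infty\le CK$. After normalization this is at most $CK\varepsilon/\sqrt d\le\varepsilon$.

**A good event.** Let
$$X=\sum_{i\ne l}|\langle a_l,a_i\rangle|+\sqrt T\sum_{l,i,k}|\langle a_l,b_{i,k}\rangle|.$$
Each inner product has second moment $1/d$, and $\mathbb E\|b_{i,k}\|_1^2\le s+1$. By Markov's inequality, the event
$$\mathcal E=\Big\{X\le\frac{80K^2T^{3/2}}{\sqrt d},\quad\sum_{i,k}\|b_{i,k}\|_1^2\le80KTs\Big\}$$
has probability at least $0.95$. On $\mathcal E$, our choice of $d$ makes $X$ smaller than any prescribed absolute constant. In particular, $\sum_ia_ia_i^\top\preceq2I$.

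**Smoothness on $\mathcal E$.** The chain rule gives $\pm\nabla^2G(v)\preceq CM$, where
$$M=\sum_{i:\,|y_i|\le4}\nabla y_i\nabla y_i^\top+T\sum_{i,\,k\ge1:\ |\langle u_{i,k},v\rangle|\le2\delta}u_{i,k}u_{i,k}^\top.$$
By (7), $v^\top Mv\le21K$. For every vector $z$, it follows that
$$(Jz)^\top M(Jz)\le2z^\top Mz+42K\|z\|^2/R^2.$$
Thus (9) gives $\pm\nabla^2f\preceq C(I+M)$. By (8) and Cauchy–Schwarz,
$$M\preceq2\sum_ia_ia_i^\top+CT^2\sum_{i,k}b_{i,k}b_{i,k}^\top.$$
Applying (2), we obtain a diagonal $\Lambda\succ0$, independent of $x$, with $\pm\nabla^2f\preceq\Lambda$ and
$$\operatorname{tr}\Lambda\le C(d+KT^3s)\le C_1d.$$

**Large gradients on $\mathcal E$.** Suppose that some $l\ge1$ has $|y_l(v)|<2$, and take the first one. Since $\sqrt d\,a_l$ is a sign vector, (8) and (9) give
$$\|\nabla f(x)\|_1\ge\sqrt d\,\langle a_l,\nabla f(x)\rangle\ge\sqrt d\,(1-CX-CK/R)\ge\sqrt d/2.\tag{10}$$

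**The truncated run.** Define $f_{i,t}$ like $f$, but with $y_l$ replaced by $0$ for $l>i$, and with $y_i$ replaced by
$$\langle u_{i,0},v\rangle+\sum_{k=1}^t\big[\langle u_{i,k},v\rangle-\phi_\delta(\langle u_{i,k},v\rangle)\big].$$
This function depends only on the links before $i$ and on $u_{i,0},\dots,u_{i,t}$. Its gradient at $x$ lies in the span of these vectors and $x$.

In the *truncated run*, a query $x_t$ made in phase $i$ is answered using $f_{i,t}$. Write $v_t=x_t/\rho(x_t)$. Call the query *blind* if

- (a) $|\langle u_{i,k},v_t\rangle|<\delta$ for all $k>t$;
- (b) $|\langle w_l,v_t\rangle|<1/2$ for all $l>i$;
- (c) $|\langle w_i,v_t\rangle|<1/2$.

Near a blind query, (a) shows that $y_i$ equals its replacement. By (b), (c) and (7), we also have $|y_l|<1$ for all $l\ge i$. The summands of $F$ with index above $i$ then equal $8$ in both $f$ and $f_{i,t}$. Hence $f=f_{i,t}$ near the query.

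If all queries of the truncated run are blind, it therefore coincides with the true run. On $\mathcal E$, (10) then applies to every query. It remains to bound the probability that (a), (b) or (c) fails in the truncated run.

**Conditions (a) and (b).** Fix $i$ and $t$. Condition on the seed, the links before $i$, and $a_i,b_{i,1},\dots,b_{i,t}$. These determine whether query $t$ is made in phase $i$, and if so they determine $v_t$. The vectors in (a) and (b) are independent of them.

The inner products in (a) and (b) thus have conditional second moments at most $8TR^2/d$ and $2R^2/d$, respectively. By Chebyshev's inequality and a union bound, the total failure probability is at most
$$\frac{512T^5R^2+8KTR^2}d\le0.05.$$

**Condition (c).** Fix $i$, and condition on the seed and the links before $i$. These determine whether phase $i$ is reached. If it is, they also determine its matrix $P$, its set $Z$ and all earlier queries.

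Let $W$ be the span of $Z$, the earlier queries and the vectors of the earlier links. Then $\dim W\le4KT$. Let $U=\operatorname{span}\{u_{i,k}:0\le k<T\}$. An answer at $x$ in phase $i$ lies in $W+U+\mathbb Rx$, and all earlier answers lie in $W$. By induction, a query of phase $i$ satisfies
$$x_t\in\sum_{j=0}^tP^j(W+U).$$

Stack the vectors of link $i$ into one vector $\mathbf b$, and write $w_i=E\mathbf b$. Then $EE^\top=2I$. Let $V=\sum_{j<T}P^jW$, and let $\mathcal M$ be spanned by the linear maps $\mathbf b\mapsto P^ju_{i,k}$ for $0\le j,k<T$. The orthogonality of the coefficient vectors gives $QE^\top=0$ for all $Q\in\mathcal M$.

Every $v_t$ of phase $i$ lies in $V+\mathcal M\mathbf b$. Apply Lemma 3 with $r=4KT^2$, $q=T^2$ and $\eta=1/(20K)$. With probability at least $1-\eta$, all these queries satisfy
$$\langle w_i,v_t\rangle^2\le CR^2\Big(\frac{K^2T^2}d+\frac{K^2T^4}s\Big)<\frac14.$$
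Summing over the phases, (c) fails with probability at most $0.05$.

Altogether, with probability at least $0.85$, the event $\mathcal E$ holds and every query is blind. By averaging, some realization of the links in $\mathcal E$ makes the method fail with probability at least $0.85$ over its seed. ∎

### B.3 Proofs of Proposition 1 and Corollary 1

Let $\bar g$ be the average of $b$ stochastic gradients at $x$. Assumption 2 gives $\mathbb E\|\bar g-\nabla f(x)\|_1\le\sigma/\sqrt b$. The step $x^+=x-\gamma\operatorname{sign}(\bar g)$ costs one refresh, and Assumption 1 gives
$$f(x^+)\le f(x)-\gamma\|\nabla f(x)\|_1+2\gamma\|\bar g-\nabla f(x)\|_1+L\gamma^2/2.$$
Producing $k$ iterates takes $k-1$ refreshes. With $\gamma=\sqrt{2\Delta_0/(Lk)}$, summation shows that their expected average $\ell_1$ gradient norm is at most
$$\sqrt{2L\Delta_0/k}+2\sigma/\sqrt b.\tag{11}$$
Take $k=\lceil32N\rceil$ and $b=1+\lceil64\sigma^2/\varepsilon^2\rceil$, and apply Markov's inequality. For gradient descent with step $1/L$, the descent inequality gives
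$$\min_t\|\nabla f(x_t)\|_1^2\le d\min_t\|\nabla f(x_t)\|^2\le2dL\Delta_0/T.$$
This proves Proposition 1.

For Corollary 1, let $\varepsilon^2$ be the right side of the guarantee. Then $N\ge m_\star/(2A)$. Theorem 1, applied with $nT$ queries and large $d$, forces $m+1>cN$.

For the converse, if $m_\star\ge1$, use (11) with $k=\lceil m_\star\rceil$ and $b=n\lfloor T/k\rfloor$, followed by Markov's inequality. If $m_\star<1$, the point $0$ suffices, since (11) with $k=1$ and exact gradients gives $\|\nabla f(0)\|_1^2\le2L\Delta_0$. ∎

### B.4 Technical Lemmas

**Lemma 1.** *Let $P\in\mathbb R^{d\times d}$, and let $V$ be a subspace of dimension at most $r$, where $1\le r\le d/128$. There are $\xi\in\{\pm1\}^d$ and $w,h\in V^\perp$ such that $\langle w,P(w+h)\rangle=0$ and*
$$\|w\|\le2,\quad\langle\xi,w\rangle\ge\frac{\sqrt d}4,\quad\|\Pi_V\xi\|^2\le32r,\quad\|h\|\le40,\quad\|h\|_1\le40\sqrt r.$$

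*Proof.* Put $\Pi=I-\Pi_V$, $Q=\Pi P\Pi$ and $\theta=\operatorname{tr}Q/d$. Define
$$\mathcal B=\{b\in V^\perp:\|b\|\le1,\ \|b\|_1\le\sqrt r\},\qquad|z|_*=\max_{b\in\mathcal B}\langle z,b\rangle.$$

*An isotropic distribution on $\mathcal B$.* Let $\nu_j=\max\{1,\|\Pi e_j\|_1/\sqrt r\}$ and $\nu=\sum_j\nu_j^2$. Since $\|\Pi e_j\|_1\le1+\sqrt d\,\|\Pi_Ve_j\|$, we have $\sum_j\|\Pi e_j\|_1^2\le4dr$. Hence $d\le\nu\le5d$.

Choose $j$ with probability $\nu_j^2/\nu$, and let $b=\pm\Pi e_j/\nu_j$ with a uniform sign. Then $b\in\mathcal B$, $\mathbb Eb=0$ and $\mathbb Ebb^\top=\Pi/\nu$. In particular, $|z|_*\ge\|z\|/\sqrt{5d}$ for all $z\in V^\perp$.

*Choosing $\xi$.* Let $\xi$ be uniform on $\{\pm1\}^d$. By (3) and the Paley–Zygmund inequality, $\|Q^\top\xi\|^2\ge\|Q\|_F^2/2$ with probability at least $1/12$. Each of the inequalities
$$|\xi^\top Q\xi-\operatorname{tr}Q|\le8\|Q\|_F,\qquad\|\Pi_V\xi\|^2\le32r$$
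fails with probability at most $1/32$. Fix a $\xi$ satisfying all three, and let $a=\Pi\xi/\sqrt d$. Then $|Q^\top a|_*\ge\|Q\|_F/(\sqrt{10}\,d)$, and so
$$|a^\top Qa-\theta|\le26\,|Q^\top a|_*.$$

*Choosing $w$ and $h$.* Every $w\in a+\mathcal B/2$ satisfies $\|w\|\le2$ and
$$\langle\xi,w\rangle\ge\frac{d-32r}{\sqrt d}-\frac{\sqrt d}2\ge\frac{\sqrt d}4.$$
If $w^\top Qw=0$ for some such $w$, take $h=0$. Otherwise $w^\top Qw$ has constant sign on this convex set. For the random vector $w=a+b/2$, we then have
$$\mathbb E|w^\top Qw|=\Big|a^\top Qa+\frac{\operatorname{tr}Q}{4\nu}\Big|\le26\,|Q^\top a|_*+\frac54|\theta|.$$
Jensen's inequality gives $\mathbb E|Q^\top w|_*\ge|Q^\top a|_*$. We also have
$$\mathbb E|Q^\top w|_*\ge|\mathbb E\,w^\top Qb|=\frac{|\operatorname{tr}Q|}{2\nu}\ge\frac{|\theta|}{10}.$$
Thus $\mathbb E|w^\top Qw|\le40\,\mathbb E|Q^\top w|_*$, and some realization satisfies $0<|w^\top Qw|\le40\,|Q^\top w|_*$. Let $b^*\in\mathcal B$ attain $|Q^\top w|_*$, and put
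$$h=-\frac{w^\top Qw}{|Q^\top w|_*}\,b^*.$$
Then $h\in40\mathcal B$ and $\langle w,P(w+h)\rangle=w^\top Q(w+h)=0$. ∎

**Lemma 2.** *Let $\mathcal M$ be a space of $d\times D$ matrices of dimension at most $q$, and let $\tau>0$. There is a symmetric $S$ with $0\preceq S\preceq I$ and $\operatorname{tr}(I-S)\le q/\tau$ such that every Frobenius-orthonormal family $Q_1,\dots,Q_k\in S\mathcal M$ satisfies $\sum_jQ_jQ_j^\top\preceq\tau I$.*

*Proof.* Let $M_1,\dots,M_q$ span $\mathcal M$, and write $M(z)=\sum_jz_jM_j$. For $\zeta>0$ and $W\succ0$, set
$$\Gamma=\zeta I+\big[\operatorname{tr}(M_j^\top WM_l)\big]_{j,l}.$$
Consider the function
$$W\mapsto\log\det\Gamma+\tau(\operatorname{tr}W-\log\det W).$$
Its first term is at least $q\log\zeta$, and its second term has compact sublevel sets in the positive definite cone. So it has a minimizer. At the minimizer,
$$A+\tau(I-W^{-1})=0,\qquad\text{where }A=\sum_{j,l}(\Gamma^{-1})_{jl}M_jM_l^\top\succeq0.$$
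With $S_\zeta=W^{1/2}$, this reads $S_\zeta AS_\zeta=\tau(I-W)$. It follows that $W\preceq I$, that $S_\zeta AS_\zeta\preceq\tau I$, and that
$$\tau\operatorname{tr}(I-S_\zeta)\le\tau\operatorname{tr}(I-W)=\operatorname{tr}\big(\Gamma^{-1}(\Gamma-\zeta I)\big)\le q.$$

For vectors $z^1,\dots,z^k\in\mathbb R^q$, let $\mu_\zeta$ be the operator norm of the matrix $[\langle z^j,\Gamma z^l\rangle]_{j,l}$. Then $\sum_jz^j(z^j)^\top\preceq\mu_\zeta\Gamma^{-1}$. The map $Y\mapsto\sum_{j,l}Y_{jl}M_jM_l^\top$ preserves the semidefinite order, so
$$\sum_jS_\zeta M(z^j)M(z^j)^\top S_\zeta\preceq\mu_\zeta\tau I.$$
By compactness, $S_\zeta$ converges to some $S$ along a sequence $\zeta\to0$. If the matrices $Q_j=SM(z^j)$ are orthonormal, then $\mu_\zeta\to1$ along this sequence. Passing to the limit proves the lemma. ∎

**Lemma 3.** *Let $\mathbf b\in\mathbb R^D$ have independent symmetric entries with variance $1/d$ and fourth moments at most $1/(ds)$. Let $E$ be a fixed $d\times D$ matrix with $EE^\top=2I$. Let $V\subseteq\mathbb R^d$ be a fixed subspace of dimension at most $r$. Let $\mathcal M$ be a fixed space of $d\times D$ matrices, of dimension at most $q$, with $QE^\top=0$ for all $Q\in\mathcal M$. For $\eta\in(0,1)$, with probability at least $1-\eta$,*
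$$\langle E\mathbf b,x\rangle^2\le\Big(\frac{12r}{\eta d}+\frac{240q^2}{\eta^2s}\Big)\|x\|^2\qquad\text{for all }x\in V+\mathcal M\mathbf b.$$

*Proof.* Write $w=E\mathbf b$, so that $\mathbb Eww^\top=2I/d$. Apply Lemma 2 to $\mathcal M'=\Pi_{V^\perp}\mathcal M$ with $\tau=\eta s/(16dq)$. Let $Q_1,\dots,Q_k$ be an orthonormal basis of $S\mathcal M'$. Then $k\le q$ and $Q_jE^\top=0$.

The matrix $\Gamma=[\,d\,\langle Q_j\mathbf b,Q_l\mathbf b\rangle\,]_{j,l}$ has mean $I$. By (3),
$$\mathbb E\|\Gamma-I\|_F^2\le\frac{2d}s\sum_{j,l}\|Q_j^\top Q_l\|_F^2=\frac{2d}s\operatorname{tr}\Big[\Big(\sum_jQ_jQ_j^\top\Big)^2\Big]\le\frac{2d\tau q}s=\frac\eta8.$$
So $\Gamma\succeq I/2$ with probability at least $1-\eta/2$. Assume that this holds.

For $x\in V+\mathcal M\mathbf b$, put $x'=\Pi_{V^\perp}x\in\mathcal M'\mathbf b$. We can write $Sx'=\sum_jz_jQ_j\mathbf b$, and then $\|z\|^2\le2d\|Sx'\|^2\le2d\|x\|^2$. Decompose
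$$\langle w,x\rangle=\langle\Pi_Vw,x\rangle+\langle(I-S)w,x'\rangle+\sum_jz_j\langle w,Q_j\mathbf b\rangle.$$
Cauchy–Schwarz gives $\langle w,x\rangle^2\le3Y\|x\|^2$, where
$$Y=\|\Pi_Vw\|^2+\|(I-S)w\|^2+2d\sum_j\langle w,Q_j\mathbf b\rangle^2$$
does not depend on $x$.

The quadratic form $\langle w,Q_j\mathbf b\rangle=\mathbf b^\top E^\top Q_j\mathbf b$ has mean $\operatorname{tr}(Q_jE^\top)/d=0$. Since $\|E^\top Q_j\|_F^2=2$, (3) bounds its second moment by $4/(ds)$. Hence
$$\mathbb EY\le\frac{2r}d+\frac{2q}{\tau d}+\frac{8q}s\le\frac{2r}d+\frac{40q^2}{\eta s}.$$
By Markov's inequality, $Y\le2\,\mathbb EY/\eta$ with probability at least $1-\eta/2$. A union bound over the two events finishes the proof. ∎
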